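# ON THE CONVERGENCE OF RELAXED OPTIMAL BASIC DESCENT FOR SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Method of Optimal Basic Descent (greedy coordinate descent) is considered for matrices of arbitrary rank. We determine exactly when it converges for every right-hand side and every continuous relaxation function with values in $(0,2)$. The only obstruction is a closed chain of equally long greedy reflections which shifts the iterate along the null space. No such chain exists if the normalized images of the search directions are linearly independent over the rationals. Without the obstruction the iterates are bounded uniformly over all relaxation parameters in $[0,2]$. Under the corresponding condition, greedy row relaxation for inconsistent systems has an error bound independent of the parameters.

*AMS Mathematics Subject Classification (2020):* 65F10, 65F20

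*Key words and phrases:* Gauss–Southwell method, singular system, overrelaxation.

## 1. Introduction

We consider the linear system

$$Ax=b, \tag{1}$$

where $A$ is a real $d\times n$ matrix of any rank. A solution is understood as a minimizer of the Euclidean norm $\|Ax-b\|$.

Pospelov's Method of Optimal Basic Descent [13] always moves along the best of finitely many directions $w_j$. It is a form of Gauss–Southwell relaxation for the normal equations, and also of matching pursuit [10]. Herceg and Krejić [8] multiplied its step by $\varphi(x^k)$, where $\varphi$ is any continuous function with values in $(0,2)$. They stated that the method still converges, whether or not $A$ is singular.

For singular $A$ there is a difficulty. The iterates can travel along the null space without increasing the residual, and $\varphi$ can tend to $2$ at infinity. We ask for which matrices this can actually destroy convergence.

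The results known to us do not decide this. The estimates in [5], [6] concern nonsingular problems or the energy norm, and [9] treats singular problems with exact line search. Güntürk and Thao [7] proved that relaxed projections onto finitely many subspaces of $R^d$, in any order, have trajectories of finite length if the parameters lie in a compact subinterval of $(0,2)$. Meshulam's boundedness theorem for affine subspaces [11] and its extensions [1], [2], [14] also require an upper bound smaller than $2$. Examples in [1] show that this bound cannot simply be dropped.

We give a necessary and sufficient condition (Theorem 1). It shows that the statement of [8] holds for almost all configurations of rank at least two, but not for all. The exceptions are arithmetic. For example, when row and column effects are fitted to an $a\times c$ table along the coordinate directions, divergence is possible exactly when $ac$ is a perfect square (Theorem 3). In Section 5 the same condition extends Meshulam's theorem to the whole interval $[0,2]$, for hyperplanes taken in greedy order.

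## 2. The Relaxed Method of Optimal Basic Descent

Let $w_1,\dots,w_m\in R^n$ be given. Directions with $Aw_j=0$ are never used, and the method does not depend on the lengths of the others. We therefore assume that the vectors $g_j=Aw_j$ have norm one.

Let $L$ be the span of the $g_j$, which is the range of $A$ if the original directions span $R^n$. The component of $b$ orthogonal to $L$ does not affect the iterates, so we assume $b\in L$. Put

$$W=\{\pm w_1,\dots,\pm w_m\},\qquad \mu(r)=\max_j|(r,g_j)|.$$

Since $\mu$ is a norm on $L$, there is $\sigma\in(0,1]$ with $\sigma\|r\|\le\mu(r)\le\|r\|$ for $r\in L$.

The method starts from $x^0=0$. With $r^k=b-Ax^k$, it selects $v^k\in W$ such that

$$(r^k,Av^k)=\mu(r^k), \tag{2}$$

ties being resolved arbitrarily, and sets

$$x^{k+1}=x^k+\beta_k\,\mu(r^k)\,v^k. \tag{3}$$

In [13] $\beta_k=1$, and in [8] $\beta_k=\varphi(x^k)$. We allow any $\beta_k\in[0,2]$ and write $\lambda_k=\beta_k(2-\beta_k)$. Then

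$$\|r^{k+1}\|^2=\|r^k\|^2-\lambda_k\,\mu(r^k)^2\le(1-\sigma^2\lambda_k)\|r^k\|^2. \tag{4}$$

The proof of [8, Theorem 2] uses one contraction factor for all steps, which requires $\inf_k\lambda_k>0$. Continuity of $\varphi$ gives this if the iterates are bounded. But (4) bounds only $Ax^k$, so the boundedness of $x^k$ is what must be decided.

**Definition.** A *chain* of length $p$ consists of points $y^0,\dots,y^p\in L$ and steps $v^0,\dots,v^{p-1}\in W$ such that

$$y^{k+1}=y^k-2Av^k,\qquad (y^k,Av^k)=\mu(y^k)=1,\qquad 0\le k<p. \tag{5}$$

Its *shift* is $v^0+\dots+v^{p-1}$. The chain is *closed* if $y^p=y^0$. The pair $(A,W)$ is *resonant* if there is a closed chain with nonzero shift.

Thus a chain is a run of the method with $\beta_k=2$ in which all changes of the residual have length two. The shift of a closed chain lies in the null space of $A$.

## 3. The Convergence Criterion

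We begin with three lemmas. Put $N_0=1$, $N_i=(2m)^{N_{i-1}}+N_{i-1}$ and $N=N_m$.

**Lemma 1.** *In every chain of length at least $N$, two points coincide.*

*Proof.* We show by induction that a chain with pairwise distinct points, which uses at most $i$ of the pairs $\pm w_j$, has length less than $N_i$. For $i=0$ this is clear.

Suppose that such a chain has length at least $N_i$. By the induction hypothesis, every string of $N_{i-1}$ consecutive steps uses all $i$ pairs. There are more than $(2m)^{N_{i-1}}$ positions for such a string. Hence the same string occurs at two positions $a<c$.

For $0\le h<N_{i-1}$ we then have $y^{a+h}-y^{c+h}=y^a-y^c$, and (5) gives

$$(y^a-y^c,Av^{a+h})=1-1=0.$$

So $y^a-y^c$ is orthogonal to all the $g_j$ used by the chain. It is also a linear combination of them. Therefore $y^a=y^c$, a contradiction. ∎

Let $F$ be the finite set of sums of at most $N$ elements of $W$, with repetitions allowed and with $0$ included. We define an *$\varepsilon$-chain* by replacing the second condition in (5) with

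$$\mu(y^k)\le1+\varepsilon,\qquad (y^k,Av^k)\ge1-\varepsilon.$$

**Lemma 2.** *If $(A,W)$ is not resonant, there is $\varepsilon\in(0,1]$ such that the shift of every $\varepsilon$-chain belongs to $F$.*

*Proof.* Consider first an exact chain. The part between two equal points is a closed chain, so it can be deleted without changing the shift. Repeating this and using Lemma 1, we see that the shift lies in $F$.

Now suppose that for every $\varepsilon>0$ some $\varepsilon$-chain has its shift outside $F$. Take a shortest one, of length $p\ge1$. The partial sums $z^k=v^0+\dots+v^{k-1}$, $0\le k<p$, lie in $F$. They are pairwise distinct, because $y^k=y^0-2Az^k$ and the part between two equal sums could be deleted. Hence $p\le|F|$.

Along a suitable sequence $\varepsilon\to0$, the steps are therefore always the same and the bounded vectors $y^0$ converge. The limit is an exact chain with shift outside $F$, which is impossible. ∎

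The next lemma bounds the total displacement. It allows a small error in (2), which will be needed in Section 5.

**Lemma 3.** *If $(A,W)$ is not resonant, there are $\eta,C_0>0$ with the following property. Let $r^0\in L$, and for $0\le k<p$ let $v^k\in W$, $\beta_k\in[0,2]$, $M_k>0$ and*

$$x^{k+1}=x^k+\beta_kM_kv^k,\qquad r^{k+1}=r^k-\beta_kM_kAv^k.$$

*Assume that for $0\le k<p$*

$$M_{k+1}\ge|1-\beta_k|M_k,\qquad \mu(r^k)\le(1+\eta)M_k,\qquad (r^k,Av^k)\ge(1-\eta)M_k. \tag{6}$$

*Then*

$$\|x^p-x^0\|\le C_0\Big(M_p+\sum_{k<p}\lambda_kM_k\Big). \tag{7}$$

*Proof.* Take $\varepsilon$ from Lemma 2 and put

$$D=\max_{z\in F}\|z\|,\qquad \eta=\frac{\varepsilon}{3+5D\|A\|}\le\frac13.$$

Note that $W\subset F$. Define

$$\ell_k=\min(\beta_k,2-\beta_k)M_k\le\lambda_kM_k,\qquad H_k=M_k+2\sum_{i<k}\ell_i.$$

The first condition in (6) says that $M_{k+1}\ge M_k-\ell_k$. Consequently

$$H_{k+1}-H_k\ge\max\{\ell_k,\ |M_{k+1}-M_k|\}. \tag{8}$$

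Fix $a<p$, and let $c\in[a,p]$ be the largest index with $H_c-H_a\le\eta M_a$. By (8),

$$\sum_{a\le i<c}\ell_i\le\eta M_a,\qquad \sum_{a\le i<c}|M_{i+1}-M_i|\le\eta M_a. \tag{9}$$

Put $\theta_i=1$ if $\beta_i>1$ and $\theta_i=0$ otherwise, so that $|\beta_i-2\theta_i|M_i=\ell_i$. For $a\le k\le c$ let

$$z^k=\sum_{a\le i<k}\theta_iv^i,\qquad y^k=r^a/M_a-2Az^k.$$

We prove by induction that all these $z^k$ lie in $F$. This holds for $z^a=0$. Suppose that $z^a,\dots,z^k\in F$. Summation by parts gives

$$x^k-x^a-2M_az^k=2(M_k-M_a)z^k-2\sum_{a\le i<k}(M_{i+1}-M_i)z^{i+1}+\sum_{a\le i<k}(\beta_i-2\theta_i)M_iv^i.$$

By (9),

$$\|x^k-x^a-2M_az^k\|\le5D\eta M_a, \tag{10}$$

and so $\|y^k-r^k/M_a\|\le5D\|A\|\eta$. If $k<c$, then (6) and (9) yield

$$\mu(y^k)\le(1+\eta)^2+5D\|A\|\eta\le1+\varepsilon,$$

$$(y^k,Av^k)\ge(1-\eta)^2-5D\|A\|\eta\ge1-\varepsilon.$$

The same inequalities hold at the indices $a,\dots,k-1$. Hence the steps $v^i$ with $a\le i\le k$ and $\theta_i=1$ form an $\varepsilon$-chain. Lemma 2 gives $z^{k+1}\in F$, and the induction is complete.

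Now (10) gives $\|x^c-x^a\|\le(2+5\eta)DM_a$. If $c<p$, the next step has length at most $2(1+\eta)DM_a$. By the maximality of $c$,

$$\|x^{c+1}-x^a\|\le7DM_a\le\frac{7D}{\eta}(H_{c+1}-H_a).$$

If $c=p$, we use instead $\|x^p-x^a\|\le7DM_a\le7DH_p$.

Apply these estimates with $a=0$, then with $c+1$ in place of $a$, and so on until $p$ is reached. Adding them gives $\|x^p-x^0\|\le14DH_p/\eta$. This implies (7) with $C_0=28D/\eta$. ∎

**Theorem 1.** *The following statements are equivalent.*

*(a) The pair $(A,W)$ is not resonant.*

*(b) There is a constant $C$, depending only on $A$ and $W$, such that every sequence (2)–(3) with $b\in L$ and $\beta_k\in[0,2]$ satisfies*

$$\|x^p-x^k\|\le C\|r^k\|,\qquad p\ge k\ge0. \tag{11}$$

*(c) For every $b\in L$ and every continuous $\varphi:R^n\to(0,2)$, every sequence (2)–(3) with $\beta_k=\varphi(x^k)$ converges to a solution $x^\infty$ of (1).*

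*If they hold, then in (c) we have $\|x^k-x^\infty\|\le C\|b\|q^k$, where $q<1$ may also depend on $b$ and $\varphi$.*

*If they fail, there are $b\in L$, a $C^\infty$ function $\varphi:R^n\to(1,2)$ and a corresponding sequence with $\|x^k\|\to\infty$ and $\|r^k\|>1$ for all $k$. If no two of the $g_j$ are parallel, this sequence meets no ties in (2).*

*Proof.* (a) ⇒ (b). The iterates stop moving if a residual vanishes, so we may assume $r^i\ne0$ for $i<p$. The numbers $M_i=\mu(r^i)$ satisfy (6), since

$$\mu(r^{i+1})\ge|(r^{i+1},Av^i)|=|1-\beta_i|\,\mu(r^i).$$

By (4),

$$\lambda_iM_i=\frac{\|r^i\|^2-\|r^{i+1}\|^2}{\mu(r^i)}\le\frac2\sigma\big(\|r^i\|-\|r^{i+1}\|\big).$$

Lemma 3, applied from index $k$ on, gives (11) with $C=2C_0/\sigma$.

(b) ⇒ (c). All iterates lie in the ball $\|x\|\le C\|b\|$. On this ball $\varphi(2-\varphi)\ge\tau$ for some $\tau>0$. By (4), $\|r^k\|\le q^k\|b\|$ with $q=(1-\sigma^2\tau)^{1/2}$. Now (11) gives convergence and the stated estimate.

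It remains to construct a divergent sequence for a resonant pair. Take a closed chain of length $p$ with shift $z\ne0$, continue it periodically, and put $u^k=Av^k$. Choose $\gamma\in[0,1)$ such that $(u,u')\le\gamma$ for all distinct $u,u'\in AW$. Choose $\delta\in(0,1)$ so small that

$$\kappa=\frac{\delta}{1-\delta}<\frac{1-\gamma}{2}.$$

Define

$$r^k=y^k+\sum_{i\ge k}\delta^{i+1}u^i,\qquad t_k=2+\delta^{k+1},\qquad x^k=\sum_{i<k}t_iv^i,\qquad b=r^0.$$

Then $r^{k+1}=r^k-t_ku^k$, so $r^k=b-Ax^k$. Moreover,

$$\|r^k-y^k-\delta^{k+1}u^k\|\le\kappa\delta^{k+1}.$$

For $u\in AW$, $u\ne u^k$, it follows that

$$(r^k,u)\le1+(\gamma+\kappa)\delta^{k+1}<1+(1-\kappa)\delta^{k+1}\le(r^k,u^k)\le1+(1+\kappa)\delta^{k+1}.$$

Thus $v^k$ satisfies (2), and it is the only choice if no two of the $g_j$ are parallel. Also $\|r^k\|\ge\mu(r^k)>1$. Since $\kappa<1/2$, the same inequalities give $t_k/2<\mu(r^k)<t_k$. So (3) holds with $\beta_k=t_k/\mu(r^k)\in(1,2)$.

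We have $x^k=2kz/p+O(1)$, so $\|x^k\|\to\infty$. The points $x^k$ are pairwise distinct, because $\|r^k\|$ decreases strictly by (4). Surround them by disjoint balls of radius at most one. Take smooth functions $\psi_k:R^n\to[0,1]$, supported in these balls, with $\psi_k(x^k)=1$. The locally finite sum

$$\varphi=\tfrac32+\sum_k\big(\beta_k-\tfrac32\big)\psi_k$$

is smooth, has values in $(1,2)$ and satisfies $\varphi(x^k)=\beta_k$. Hence (c) fails. ∎

**Corollary 1.** *If $(A,W)$ is resonant, there are integers $z_j$ such that*

$$\sum_j|z_j|\le N,\qquad \sum_jz_jg_j=0,\qquad \sum_jz_jw_j\ne0. \tag{12}$$

*In particular, (b) and (c) hold whenever $g_1,\dots,g_m$ are linearly independent over the rationals.*

*Proof.* Take a shortest closed chain with nonzero shift. If its length exceeded $N$, Lemma 1 applied to the first $N$ steps would split it into two shorter closed chains. One of these would have nonzero shift. So the length is at most $N$, and counting the steps with their signs gives (12). ∎

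For a fixed space $L$ of dimension at least two, the $m$-tuples of unit vectors satisfying one of the finitely many relations (12) form a closed set of measure zero. Resonance is therefore exceptional. It can be tested by finitely many linear feasibility problems for $y^0$, one for each string of at most $N$ steps. The number $N$ is very large and $C$ comes from a compactness argument, so neither is a practical estimate.

**Remark 1.** For a nonresonant pair, (4) and (11) give convergence to a solution for all parameters $\beta_k\in[0,2]$ with $\sum_k\lambda_k=\infty$.

**Remark 2.** The greedy rule is essential. Let the $w_j$ be linearly independent and the $g_j$ linearly dependent over the reals. A minimal dependent subfamily has $h+1$ members and spans a space of dimension $h$. On that space the product of the corresponding reflections has determinant $(-1)^{h+1}$, so it fixes a vector $b\ne0$. A cyclic sweep through this subfamily with $\beta_k=2$ then restores the residual $b$ and changes $x$. Repeated sweeps give unbounded iterates. Thus an unrestricted order needs independence over the reals, while for rule (2) independence over the rationals is enough.

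For the three sets of directions proposed in [8], Corollary 1 gives the following.

1. If the $w_j$ are the rows of $A$, there is no resonance, since their span meets the null space only in $0$.
2. If $A$ is square and the $w_j$ are its columns, the same is true provided $\operatorname{rank}A^2=\operatorname{rank}A$.
3. If the $w_j$ are the coordinate vectors, both cases occur. We turn to this choice next.

## 4. Special Classes of Matrices

In this section $A$ has no zero column, $m=n$, and $w_j=e_j/\|Ae_j\|$. So the $g_j$ are the normalized columns of $A$. We call $A$ resonant if $(A,W)$ is resonant.

**Theorem 2.** *A matrix of rank two is resonant if and only if either two of its columns are parallel, or $n$ is odd and the lines spanned by the columns divide the plane $L$ into $2n$ equal angles.*

*Proof.* If $g_i=\pm g_j$ with $i\ne j$, the steps $w_i,\mp w_j$ from $y^0=g_i$ form a closed chain with nonzero shift. Assume from now on that no two columns are parallel.

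Suppose that $A$ is resonant. Take a shortest closed chain with nonzero shift and continue it periodically. Then $v^{k+1}\ne-v^k$, since two such steps could be deleted. Put $\tilde y^k=(-1)^ky^k$ and $h_k=(-1)^kAv^k$. All $\tilde y^k$ have the same norm $\rho$, and

$$\tilde y^k+\tilde y^{k+1}=2h_k,\qquad (\tilde y^{k+1},h_k)=(\tilde y^{k+1},h_{k+1})=\mu(\tilde y^{k+1})=1,\qquad h_{k+1}\ne h_k.$$

Hence $h_k$ and $h_{k+1}$ are neighbours among the $2n$ points $\pm g_j$ of the unit circle. The vector $\tilde y^{k+1}$ bisects the angle between them, which equals $2\arccos(1/\rho)$.

The vectors $\tilde y^k$ and $\tilde y^{k+1}$ lie on opposite sides of $h_k$. So the $h_k$ go round the circle in a fixed direction, and all $2n$ angles are equal. It follows that $h_{k+n}=-h_k$ and $v^{k+n}=(-1)^{n+1}v^k$. For even $n$ the partial sums of the steps would be bounded, which contradicts the nonzero shift. Thus $n$ is odd.

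Conversely, let the angles be equal and let $n$ be odd. Number the points $\pm g_j$ consecutively as $h_k$, with $k$ taken modulo $2n$. Then

$$y^k=(-1)^k\frac{h_{k-1}+h_k}{1+\cos(\pi/n)},\qquad Av^k=(-1)^kh_k$$

defines a closed chain of length $n$. It uses every column once, so its shift is nonzero. ∎

**Example 1.** For these odd polygons, (11) fails even among constant parameters. Identify $L$ with the complex plane, and let the columns be $\zeta^j$, where $\zeta=-e^{i\pi/n}$ and $n\ge3$ is odd. For $\beta\in(1,2)$ choose $\theta\in(0,\pi/(2n))$ with

$$\tan\theta=(\beta-1)\tan(\pi/n-\theta),$$

and take $b=e^{-i\theta}$. The first step gives $r^1=q\zeta b$, where $q>0$ and $q^2=1-\beta(2-\beta)\cos^2\theta$. By symmetry $r^k=(q\zeta)^kb$, and step $k$ increases one coordinate by $\beta q^k\cos\theta$. Therefore

$$\|x^\infty\|_1=\frac{\beta\cos\theta}{1-q}=\frac{1+q}{(2-\beta)\cos\theta}>\frac1{2-\beta}.$$

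For an even number of equally spaced lines, the limits are bounded independently of $\beta$.

The next construction is modelled on periodic chip-firing games [3].

**Lemma 4.** *Let the Gram matrix of the $g_j$ be $B=I-T$, where $T=(t_{ij})$ is nonnegative and irreducible. Suppose that a periodic sequence $(j_k)_{k\in\mathbb Z}$ contains every index and that, whenever $a<c$ are consecutive occurrences of an index $j$,*

$$\sum_{a<k<c}t_{j,j_k}=1. \tag{13}$$

*Then $A$ is resonant.*

*Proof.* Put $s^k_j=-1+2\sum_{a<i<k}t_{j,j_i}$, where $a<k$ is the last occurrence of $j$ before $k$. By (13),

$$\|s^k\|_\infty=s^k_{j_k}=1,\qquad s^{k+1}=s^k-2Be_{j_k}.$$

Let the positive vector $z$ count the occurrences of the indices in one period. Periodicity gives $Bz=0$. By the Perron–Frobenius theorem, $z$ spans the null space of $B$.

Put $Q(x)=(x,s^0)-(x,Bx)$ and $z^k=\sum_{0\le i<k}e_{j_i}$. Then $Q(z^{k+1})-Q(z^k)=s^k_{j_k}-1=0$, so $(z,s^0)=Q(z)=0$. Hence $s^0$ lies in the range of $B$, that is, $s^0_j=(y^0,g_j)$ for some $y^0\in L$. The steps $w_{j_k}$ over one period, starting from $y^0$, form a closed chain with nonzero shift. ∎

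**Theorem 3.** *Let $A$ be the matrix of the equations $x_i-x_j=b_{ij}$, one for each edge of a connected simple graph with $n\ge2$ vertices and degrees $d_j$.*

*(i) If some product $d_id_j$ is not a perfect square, then $A$ is not resonant.*

*(ii) If the graph is regular, then $A$ is resonant.*

*(iii) For the complete bipartite graph with parts of sizes $a$ and $c$, the matrix $A$ is resonant if and only if $ac$ is a perfect square.*

*Proof.* A relation $\sum z_jg_j=0$ means that $z_j/\sqrt{d_j}$ does not depend on $j$. For a nonzero integer vector $z$, all the numbers $\sqrt{d_id_j}=d_jz_i/z_j$ are then rational. So (i) follows from Corollary 1.

For adjacent vertices $t_{ij}=(d_id_j)^{-1/2}$, and otherwise $t_{ij}=0$. In a regular graph the cyclic order satisfies (13), which proves (ii).

In (iii), necessity follows from (i). If $ac$ is a square, write $a=h\alpha^2$ and $c=h\gamma^2$ with $h=\gcd(a,c)$ and positive integers $\alpha,\gamma$. Then $t_{ij}=1/(h\alpha\gamma)$ on every edge. Let one round consist of the next $\alpha$ vertices of the first part, followed by the next $\gamma$ vertices of the second, each part being traversed cyclically.

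A vertex of the first part recurs after $h\alpha$ rounds, and a vertex of the second after $h\gamma$ rounds. In both cases exactly $h\alpha\gamma$ steps in the opposite part occur in between. Thus (13) holds, and Lemma 4 applies. ∎

Case (iii) is the fitting of row and column effects to an $a\times c$ table. The method converges for all data and all continuous $\varphi:R^n\to(0,2)$ on a $2\times7$ or a $2\times9$ table, but not on a $2\times8$ table.

**Example 2.** Let $d=2^\nu$, $\nu\ge1$, and $A=[\,I,\ H/\sqrt d\,]$. Here $H$ is the Walsh–Hadamard matrix, with entries $(-1)^{u\cdot\chi}$ for $u,\chi\in\mathbb F_2^\nu$. Then $A$ is resonant exactly when $\nu$ is even.

Indeed, for odd $\nu$ the number $\sqrt d$ is irrational and $H$ is nonsingular, so the columns are independent over the rationals. For even $\nu$ we use the binary analogue of the Dirac comb of [4]. Let $U\subset\mathbb F_2^\nu$ be a subspace of dimension $\nu/2$, and let $h_\chi$ be the columns of $H/\sqrt d$. Put

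$$y^0=\sum_{u\in U}e_u=\sum_{\chi\in U^\perp}h_\chi.$$

Reverse the signs of the $e_u$ one at a time, which leads to $-y^0$. Then return to $y^0$ by reversing the signs of the $h_\chi$. Every point on the way is a signed sum of $\sqrt d$ vectors from one of the two orthonormal bases, so it has $\mu=1$. This is a closed chain with nonzero shift.

## 5. Row Relaxation for Inconsistent Systems

Let the unit vectors $g_1,\dots,g_m$ span $R^d$, and let $G$ be the matrix with these columns. For the possibly inconsistent equations $(y,g_j)=f_j$, consider relaxation towards the farthest hyperplane, in the manner of [12]:

$$j_k\in\arg\max_j|f_j-(y^k,g_j)|,\qquad y^{k+1}=y^k+\beta_k\big(f_{j_k}-(y^k,g_{j_k})\big)g_{j_k}. \tag{14}$$

For an arbitrary order of the hyperplanes the following is known.

**Theorem 4.** [11], [2] *For every $\bar\beta\in(0,2)$ there is a constant $C(\bar\beta)$, depending also on the hyperplanes, such that relaxed projections with $\beta_k\in[0,\bar\beta]$ satisfy $\|y^k\|\le\|y^0\|+C(\bar\beta)$.*

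For rule (14) and nonresonant $G$, Lemma 3 removes the dependence on $\bar\beta$.

**Theorem 5.** *Let $G$ be nonresonant. There is a constant $C$, depending only on $G$, with the following property. Let $f\in R^m$ and $y^*\in R^d$ be arbitrary, and put $\Delta=\max_j|f_j-(y^*,g_j)|$. Then every sequence (14) with $\beta_k\in[0,2]$ satisfies*

$$\|y^k-y^*\|\le\|y^0-y^*\|+C\Delta.$$

*If also $\sum_k\lambda_k=\infty$, then $\limsup_k\|y^k-y^*\|\le C\Delta$.*

*Proof.* Put $r^k=y^*-y^k$. If $\Delta=0$, both statements follow from (4), so let $\Delta>0$. Put

$$\rho=f-G^ty^*,\qquad s^k=G^tr^k+\rho,\qquad M_k=\|s^k\|_\infty.$$

Choose $v^k=\pm e_{j_k}$ with $(s^k,v^k)=M_k$, and let $x^k=\sum_{i<k}\beta_iM_iv^i$. Then $r^{k+1}=r^k-\beta_kM_kGv^k$ and $M_{k+1}\ge|1-\beta_k|M_k$. Both $\mu(r^k)$ and $(r^k,Gv^k)$ differ from $M_k$ by at most $\Delta$. Expanding the square, we obtain

$$\|r^{k+1}\|^2=\|r^k\|^2-\lambda_kM_k^2+2(\rho,x^{k+1}-x^k). \tag{15}$$

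Take $\eta$ and $C_0$ from Lemma 3 for $A=G$. Put $C_1=2\sqrt m\,C_0$ and $K=\max(1/\eta,\,2C_1)$. Call an index $k$ *large* if $M_k>K\Delta$.

Suppose that all indices $a\le k<p$ are large. Then (6) holds for them. Summing (15) and using (7), we get

$$\begin{aligned}
\|r^p\|^2&\le\|r^a\|^2-\sum_{a\le k<p}\lambda_kM_k^2+C_1\Delta\Big(M_p+\sum_{a\le k<p}\lambda_kM_k\Big)\\
&\le\|r^a\|^2-\frac12\sum_{a\le k<p}\lambda_kM_k^2+C_1\Delta\big(\|r^p\|+\Delta\big).
\end{aligned} \tag{16}$$

In particular $\|r^p\|(\|r^p\|-C_1\Delta)\le\|r^a\|^2+C_1\Delta^2$, which implies

$$\|r^p\|\le\|r^a\|+(C_1+1)\Delta. \tag{17}$$

If $k$ is not large, then $\|r^k\|\le(K+1)\Delta/\sigma$ and $\|r^{k+1}\|\le\|r^k\|+2K\Delta$. Set

$$C=(K+1)/\sigma+2K+C_1+1.$$

If some index before $p$ is not large, apply (17) with $a-1$ equal to the last such index. This gives $\|r^p\|\le C\Delta$. Otherwise apply (17) with $a=0$. The first statement follows.

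Finally, if all indices were large, (16) and (17) would give $\sum_k\lambda_kM_k^2<\infty$, and hence $\sum_k\lambda_k<\infty$. So when $\sum_k\lambda_k=\infty$, some index is not large, and $\|r^p\|\le C\Delta$ for all later $p$. ∎

**Example 3.** Reflect a point of the plane repeatedly in the farthest of the three side lines of a triangle. By Theorems 2 and 5, every orbit is bounded unless the triangle is equilateral.

The exception does occur. Take an equilateral triangle with inradius one and start at its centre. A reflection changes one signed distance $s$ into $-s$ and adds $s$ to the other two. Up to order, the distances evolve as

$$(3l+1,\ 1,\ 1-3l)\to(3l+2,\ 2,\ -3l-1)\to(3l+4,\ 1,\ -3l-2),\qquad l=0,1,\dots$$

The orbit is unbounded, so the assumption on $G$ in Theorem 5 cannot be omitted.

## References

[1] Bauschke, H.H., Tung, T.T.: On a result by Meshulam, arXiv:2506.22553.

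[2] Bauschke, H.H., Tung, T.T.: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544.

[3] Björner, A., Lovász, L., Shor, P.W.: Chip-firing games on graphs, European J. Combin. 12 (1991), 283–291.

[4] Donoho, D.L., Stark, P.B.: Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989), 906–931.

[5] Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

[6] Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437 (2012), 1596–1610.

[7] Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

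[8] Herceg, D., Krejić, N.: On a nonstationary modification of an iterative method, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. (received 1992).

[9] Luo, Z.-Q., Tseng, P.: On the convergence of the coordinate descent method for convex differentiable minimization, J. Optim. Theory Appl. 72 (1992), 7–35.

[10] Mallat, S., Zhang, Z.: Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993), 3397–3415.

[11] Meshulam, R.: On products of projections, Discrete Math. 154 (1996), 307–310.

[12] Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393–404.

[13] Pospelov, V.V.: The method of optimal descent over a basis for solving degenerate systems of linear algebraic equations (in Russian), Zh. Vychisl. Mat. Mat. Fiz. 31 (1991), 962–969.

[14] Reem, D., Censor, Y.: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797.
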